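# A short proof that the Baroni–Vicig algorithm extends Jaffray's maximum-entropy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baroni and Vicig generalized Jaffray's algorithm for the maximum-entropy probability consistent with an upper capacity on a finite set. Their algorithm returns a consistent measure that does not depend on how ties are broken, and it returns Jaffray's solution whenever that solution is correct. We give a short, self-contained proof of this result by reading both algorithms as one filling rule, applied to two families of constraints. The capacity need only be nonnegative and normalized. An example on four atoms shows that the generalization is strict, even among coherent upper probabilities.

**Keywords:** Capacities, Imprecise probabilities, Maximum entropy, Water-filling.

## 1 Introduction

Jaffray's *algorithm J* [8] computes the maximum-entropy probability consistent with a submodular upper capacity on a finite set. Without submodularity its output may be inconsistent. Baroni and Vicig [2] introduced a variant, *algorithm G*, and showed that it solves the problem on a strictly larger family of capacities. Their proof compares ratios in three separate arguments, which concern the simulation of J by G, the monotonicity of the assigned values, and ties. It also imports monotonicity and optimality for J from [8], where optimality rests on the Karush–Kuhn–Tucker conditions.

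Related procedures are well known in other fields. For submodular functions, or dually convex games, they go back to Fujishige [7] and to Dutta and Ray [6]; see [11] for recent complexity results on entropy. Llerena and Mauri [9] and Dietzenbacher and Yanovskaya [5] study the Dutta–Ray solution on the larger class of exact partition games. The egalitarian procedure of [4] is a counterpart of G for lower bounds, with tied sets processed together.

The idea we borrow is *water-filling*: variables grow at a common rate and are frozen when they meet a constraint. It is the classical construction of max-min fair allocations [3, 10], and Babaioff and Feige [1] apply it to upper bounds on all subsets. One could derive the agreement of J and G from that theory, by proving monotonicity for each algorithm and then invoking the bottleneck characterization and the uniqueness of max-min fair allocations.

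The proof given here needs neither the ratio comparisons nor the theory of fairness. It rests on one observation: J and G are the same filling rule, except that J checks fewer constraints. This gives monotonicity for both algorithms at once. If the output of J is consistent, the unchecked constraints never interfered, so J has performed a run of G. Ties in G only produce iterations in which nothing moves. For optimality we use the standard argument from Gibbs' inequality.

Section 2 recalls the algorithms and states the theorem. Section 3 derives the filling rule, and section 4 deduces the theorem from it. Section 5 concludes.

## 2 The two algorithms

Let $\Omega$ be a finite nonempty set, and let $\overline P:2^\Omega\to[0,\infty)$ satisfy $\overline P(\emptyset)=0$ and $\overline P(\Omega)=1$. This covers the zero-additive upper capacities avoiding sure loss that are considered in [2], with or without the preliminary removal of null atoms.

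A measure $M$ is *consistent* if $M(S)\le\overline P(S)$ for all $S\subseteq\Omega$. A set $S$ is *tight* for $M$ if $M(S)=\overline P(S)$. We write $p,q$ for the distributions of $P,Q$ on the atoms, and $H(P)=-\sum_\omega p(\omega)\log p(\omega)$, with logarithms in base 2 and $0\log 0=0$.

Both algorithms define $p$ on a growing set $B_k$, starting from $B_0=\emptyset$.

**Definition of algorithms J and G.** Iteration $k=1,2,\dots$ consists of the following steps.

*Step 1.* The *candidates* are the sets $S\supsetneq B_{k-1}$ in algorithm J, and the sets $S\not\subseteq B_{k-1}$ in algorithm G.

*Step 2.* Select any candidate $S_k$ minimizing
$$r_k(S)=\frac{\overline P(S)-P(S\cap B_{k-1})}{|S\setminus B_{k-1}|},$$
and put $\alpha_k=r_k(S_k)$.

*Step 3.* Put $p(\omega)=\alpha_k$ for $\omega\in S_k\setminus B_{k-1}$, and put $B_k=B_{k-1}\cup S_k$. Stop if $B_k=\Omega$.

A *run* is an execution with given selections in Step 2. Its last iteration is denoted by $K$, and its output $P$ by $P_J$ or $P_G$. By Step 3,
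$$P(S_k)=\overline P(S_k)\qquad(1\le k\le K).\tag{1}$$
In algorithm J we have $S_k=B_k$. Hence every $B_k$ is tight for $P_J$, and in particular $P_J(\Omega)=1$. The numerator of $r_k(S)$ is then $\overline P(S)-\overline P(B_{k-1})$, as in the usual formulation of J. The sets $A_k^J$ and $A_k^G$ of [2] are $S_k\setminus B_{k-1}$ and $S_k$, respectively.

**Theorem** (Baroni and Vicig). *For every $\overline P$ as above, (a) and (b) hold.*

*(a) All runs of G return the same measure $P_G$, and this measure is consistent. It is a probability if and only if $\Omega$ minimizes $r_K$ in the last iteration.*

*(b) If a run of J returns a consistent $P_J$, then $P_G=P_J$, and this is the unique maximum-entropy probability consistent with $\overline P$.*

*Moreover:*

*(c) There is a coherent upper probability on four atoms for which $P_G$ is the maximum-entropy consistent probability, while every run of J returns an inconsistent one.*

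Thus the family of capacities on which G works correctly strictly contains the family on which J does.

## 3 The algorithms as a filling rule

Given a run of either algorithm, put $\alpha_0=0$. Let $M_k$ be the additive set function that agrees with $P$ on $B_k$ and gives mass $\alpha_k$ to each remaining atom. Thus $M_0=0$ and $M_K=P$.

**Proposition 1** *In both algorithms, iteration $k$ is equivalent to the following rule.*

> **(F)** *Starting from $M_{k-1}$, raise the common mass of the atoms outside $B_{k-1}$ as far as possible (perhaps by zero) without any candidate exceeding its bound $\overline P$. The result is $M_k$. Select as $S_k$ any candidate that is tight for $M_k$.*

*In particular, $0\le\alpha_1\le\dots\le\alpha_K$ and $0=M_0\le M_1\le\dots\le M_K=P$.*

*Proof.* Keep $p$ on $B_{k-1}$ and give mass $t$ to every other atom. A candidate $S$ then has mass $P(S\cap B_{k-1})+t\,|S\setminus B_{k-1}|$. It respects its bound exactly when $t\le r_k(S)$, and it is tight exactly when $t=r_k(S)$. So the largest admissible $t$ is $\alpha_k$. This value gives $M_k$, and its tight candidates are the minimizers of $r_k$.

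The starting value $t=\alpha_{k-1}$, which gives $M_{k-1}$, is admissible. For $k=1$ this holds because $\overline P\ge0$. For $k>1$ it holds because every current candidate was also a candidate in the previous iteration. □

## 4 Properties of algorithm G

We begin with the relation between the two algorithms.

**Proposition 2** *A run of J with consistent output is also a run of G.*

*Proof.* Suppose G has reproduced the first $k-1$ iterations of the run. Since $M_k\le P_J$ is consistent, rule (F) lets G rise to $M_k$. It can rise no further, because $S_k$ is tight for $M_k$ and is a candidate for G. So G reaches $M_k$ and may select $S_k$. □

Next we show that ties have no effect on the result.

**Proposition 3** *All runs of G have the same output.*

*Proof.* Let $U(M)$ be the union of the sets that are tight for $M$. By (1), $B_k=S_1\cup\dots\cup S_k\subseteq U(M_k)$. If this inclusion is strict, some tight set is still a candidate. It prevents any rise, so $M_{k+1}=M_k$.

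Hence a run can leave a measure $M$ only when $B_k=U(M)$, and by (F) the measure it moves to then depends on $M$ alone. Any two runs therefore pass through the same distinct measures, starting from $0$, until one of them stops. It stops at a measure $M$ with $U(M)=\Omega$. The other run cannot leave this $M$, since $B_k=\Omega$ would mean that it had stopped too. □

Consistency and normalization can also be read off from (F).

**Proposition 4** *$P_G$ is consistent, and $P_G(\Omega)=1$ if and only if $\Omega$ minimizes $r_K$.*

*Proof.* For $S\ne\emptyset$, take the first $k$ with $S\subseteq B_k$. Then $S$ is a candidate in iteration $k$, so $P_G(S)=M_k(S)\le\overline P(S)$. The equality $P_G(\Omega)=1$ says that the candidate $\Omega$ is tight for $M_K$, that is, $r_K(\Omega)=\alpha_K$. □

We have now proved (a) and the equality $P_G=P_J$ in (b). For optimality we use Gibbs' inequality: if $p,q$ are probability distributions on a finite set and $p>0$, then $-\sum q\log q\le-\sum q\log p$, with equality only for $q=p$.

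**Proposition 5** *Let $P$ be a consistent probability and let $\overline P(Z)=0$. Suppose that on $\Omega\setminus Z$ we have $p>0$ and*
$$-\log p=\mu+\sum_{S\text{ tight for }P}\lambda_S\mathbf 1_S,\qquad \mu\in\mathbb R,\quad\lambda_S\ge0.\tag{2}$$
*Then $P$ is the unique maximum-entropy consistent probability. In particular, this conclusion holds for any consistent output of J.*

*Proof.* Every consistent probability $Q$, including $P$, vanishes on $Z$. If $Q\ne P$, then
$$H(Q)<-\sum_{\omega\notin Z}q(\omega)\log p(\omega)=\mu+\sum_S\lambda_SQ(S)\le\mu+\sum_S\lambda_SP(S)=H(P).$$

For an output of J, let $j$ be the first index with $\alpha_j>0$, and put $Z=B_{j-1}$. The sets $B_k$ are tight, so $\overline P(Z)=P_J(Z)=0$. Outside $Z$, telescoping gives
$$-\log p_J=-\log\alpha_K+\sum_{k=j}^{K-1}\log\frac{\alpha_{k+1}}{\alpha_k}\,\mathbf 1_{B_k}.$$
The coefficients in the sum are nonnegative by Proposition 1, so this is (2). □

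This completes (b). The following example proves (c).

**Example 1** Let $\Omega=\{a,b,c,d\}$, and let $\overline P$ be the upper envelope of the probabilities with distributions
$$p_1=\tfrac19(1,2,2,4),\qquad p_2=\tfrac19(0,3,3,3).$$
As an upper envelope, $\overline P$ is coherent, and it is positive on nonempty sets. Consider the measures
$$\tfrac19(1,1,1,1),\quad\tfrac19(1,2,2,2),\quad\tfrac19(1,2,2,2),\quad\tfrac19(1,2,2,4).$$
They are consistent, being at most $P_1$. The sets $\{a\}$, $\{a,b\}$, $\{a,c\}$ and $\Omega$, respectively, are tight for them. By (F) they form a run of G, so $P_G=P_1$. This probability has maximum entropy by Proposition 5, since
$$-\log p_1=\log\tfrac94+\mathbf 1_{\{a,b\}}+\mathbf 1_{\{a,c\}}.$$

If a run of J had a consistent output, that output would be $P_1$, by (b). The $\alpha_k$ are nondecreasing, so the heaviest atom $d$ would be assigned last and alone. Then $B_{K-1}=\{a,b,c\}$ would be tight. But $P_1(\{a,b,c\})=5/9<6/9=\overline P(\{a,b,c\})$. □

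The theorem is now proved. For completeness, we recover two accompanying facts used in [2].

*Submodular capacities satisfy the hypothesis of (b)* [8]. In a run of J, suppose that $M_{k-1}$ is consistent, and put $B=B_{k-1}$. The set $B$ is tight for $M_k$. The set $S\cup B$ is either $B$ or a candidate, and $M_k=M_{k-1}$ on $B$. Hence, for every $S$,
$$M_k(S)=M_k(S\cup B)+M_k(S\cap B)-M_k(B)\le\overline P(S\cup B)+\overline P(S\cap B)-\overline P(B)\le\overline P(S).$$
By induction, $P_J$ is consistent.

*Condition (2) is the linear optimality test of* [2]. Assume that $\overline P$ is positive on nonempty sets and that $P_G(\Omega)=1$. Then $p_G\ge\alpha_1>0$, and we claim that $P_G$ is optimal exactly when (2) is solvable with $Z=\emptyset$. Sufficiency is Proposition 5. If (2) is not solvable, we separate $-\log p_G$ from the cone generated by $\pm\mathbf 1_\Omega$ and the indicators of the tight sets (Farkas' lemma). This gives a signed measure $V$, with atom values $v$, such that $V(\Omega)=0$, $V(S)\le0$ for all tight $S$, and $-\sum v\log p_G>0$. For small $\varepsilon>0$, $P_G+\varepsilon V$ is a consistent probability. The derivative of its entropy at $\varepsilon=0$ is $-\sum v\log p_G>0$, so $P_G$ is not optimal.

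## 5 Conclusions

Once both algorithms are written as rule (F), the simulation of J by G, the irrelevance of ties and the consistency of $P_G$ each take a few lines and no algebra. Gibbs' inequality then gives optimality of a consistent $P_J$. The argument uses neither monotonicity nor zero-additivity of $\overline P$. As Baroni and Vicig observed, when J fails, G may still return a measure of total mass below one or a nonoptimal probability. For capacities positive on nonempty sets, Proposition 4 and condition (2) detect both cases.

## References

[1] M. Babaioff, U. Feige, A new approach to fair distribution of welfare, arXiv:1909.11346 (2019).

[2] P. Baroni, P. Vicig, On computing the maximum-entropy probability consistent with a capacity.

[3] D. Bertsekas, R. Gallager, *Data Networks*, 2nd ed., Prentice Hall (1992).

[4] B. Dietzenbacher, P. Borm, R. Hendrickx, The procedural egalitarian solution, *Games and Economic Behavior*, **106** (2017) 179–187.

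[5] B. Dietzenbacher, E. Yanovskaya, Antiduality in exact partition games, *Mathematical Social Sciences*, **108** (2020) 116–121.

[6] B. Dutta, D. Ray, A concept of egalitarianism under participation constraints, *Econometrica*, **57** (1989) 615–635.

[7] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, *Mathematics of Operations Research*, **5** (1980) 186–196.

[8] J.-Y. Jaffray, On the maximum-entropy probability which is consistent with a convex capacity, *Int. J. of Uncertainty, Fuzziness and Knowledge-Based Systems*, **3** (1995) 27–33.

[9] F. Llerena, L. Mauri, On the existence of the Dutta-Ray's egalitarian solution, Working Paper 2016-14, Departament d'Economia, Universitat Rovira i Virgili (2016).

[10] B. Radunović, J.-Y. Le Boudec, A unified framework for max-min and min-max fairness with applications, *IEEE/ACM Transactions on Networking*, **15** (2007) 1073–1083.

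[11] T.-A. Vu, S. Destercke, F. Pichon, Upper entropy for 2-monotone lower probabilities, arXiv:2603.23558 (2026).
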